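\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{Oblivious Composite Mirror Descent from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lezane and d'Aspremont analysed composite mirror descent with polynomial step-sizes that ignore the constants of the problem. Their main result consists of three convergence theorems, for relative scale, smooth and relatively smooth objectives, each with its own proof. We derive all three from one deterministic inequality that contains a free vector. Each theorem takes a few lines once this vector is chosen. The argument uses no dual iteration, no Bregman cocoercivity and no interiority assumption, and it holds for every horizon and every regularization parameter. We also show that the third theorem is false as printed, and we prove it under the hypotheses that its original proof uses.
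\end{abstract}

\section{Introduction}
We study the stochastic convex problem
\begin{equation}
\min_{x\in\X}\quad F(x):=\E_\xi[f_\xi(x)],
\end{equation}
where $\X\subseteq\mathbb{R}^d$ and the functions $f_\xi$ are convex. We fix a minimizer $x_\star$ and put $F_\star=F(x_\star)$. The algorithms receive gradients with $\E_\xi[\nabla f_\xi(x)]=\nabla F(x)$. They also use a convex regularizer $H$, for which
\[
\Omega:=H(x_\star)-H_{\min},\qquad H_{\min}:=\inf_{\X}H,
\]
are finite. Step-sizes are called \emph{oblivious} when they do not depend on the constants of the problem. Our purpose is to give a simple proof of the oblivious rates in \cite[Theorems 3.1--3.3]{LA}.

\subsection{Problem settings}
Let $D^f(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$, and let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$. In the first two settings $H$ is $1$-strongly convex, that is, $D^H(x,y)\ge\frac12\|x-y\|^2$. All conditions are required for all $x,y\in\X$ at which they are defined.

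\medskip\noindent\textbf{Relative scale.} The objective is bounded, and it dominates the regularizer and the oracle:
\begin{equation}\label{eq:scale}
\Gamma\,(H(x)-H_{\min})\le F(x),\qquad
\E_\xi\|\nabla f_\xi(x)\|_*^2\le\M F(x),\qquad
F(x)-F_\star\le\mathcal{L}.
\end{equation}
Subgradients may replace the gradients of $f_\xi$ and $F$ here.

\medskip\noindent\textbf{Smooth objectives.} The assumptions are
\begin{equation}\label{eq:smooth}
\begin{gathered}
D^F(x,y)\le\tfrac L2\|x-y\|^2,\qquad
\E_\xi\|\nabla f_\xi(x)-\nabla F(x)\|_*^2\le\sigma^2,\\
\|x-y\|\le D,\qquad \Omega\le D^2 .
\end{gathered}
\end{equation}

\medskip\noindent\textbf{Relatively smooth objectives.} Without strong convexity, the squared size of a vector $v$ is measured, for $\eta>0$, by
\begin{equation}\label{eq:V}
V_{x,\eta}(v):=\frac1{2\eta^2}\sup_{u\in\X}\big\{2\eta\ip{v}{x-u}-D^H(u,x)\big\}.
\end{equation}
This is the quantity of \cite{DEH,LA} in primal notation. Indeed, if $H^*$ is the conjugate of $H$ on $\X$, expanding $D^H$ gives
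\[
2\eta^2V_{x,\eta}(v)=H^*(\nabla H(x)-2\eta v)-H^*(\nabla H(x))+2\eta\ip vx ,
\]
which those papers write as $D^{H^*}(\nabla H(x)-2\eta v,\nabla H(x))$. We assume $\Omega\le D^2$ and
\begin{equation}\label{eq:rel}
\begin{aligned}
D^{f_\xi}(x,y)&\le L_\star D^H(x,y)&&\text{for all }\xi,\\
\E_\xi V_{x,\eta}(\nabla f_\xi(x_\star))&\le\sigma^2&&\text{for }0<\eta<\eta_0,\\
\E_\xi V_{x,\eta}(\nabla f_\xi(x))&\le G^2&&\text{for all }\eta>0 .
\end{aligned}
\end{equation}
The last line is the bound used in the proof of \cite[Theorem 3.3]{LA}. Remark~\ref{rem:false} shows that the version printed there does not suffice.

\subsection{Related work}
\subsubsection{Composite and stabilized mirror descent.}
The algorithms, the rates and the idea of paying separately for the early, overly long steps come from \cite{LA}, whose first version \cite{LGA} is Euclidean. Those papers build on \cite{Lan,GL,AGL}, and on \cite{NR} for relative scale. The proximal inequality inside our lemma is that of Chen and Teboulle \cite{CT}, with the divergence of the regularizer retained as in \cite{AGL}. The same telescoping drives dual-stabilized mirror descent \cite{FHPF}. Our splitting of the gradient resembles the use of hints in optimistic online learning \cite{RS,JRGS}. Here it occurs only in the analysis, so it may depend on the current sample and on $x_\star$.

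\subsubsection{Noise under relative smoothness.}
The variance condition in \eqref{eq:rel} is due to Dragomir, Even and Hendrikx \cite{DEH}. They exploit it in the dual space through a cocoercivity lemma, and \cite{LA} follows them. Hendrikx \cite{Hen} has a short proof for another notion of variance, and uses cocoercivity to bound that variance by gradient noise. The closest precedents for our argument are \cite[Lemma 2]{DLLM} and \cite[Proposition 2.2 and Corollary 2.3]{Hen}. They apply the relative smoothness of the sampled function between consecutive iterates, and then bound that function below by its infimum. The resulting error does not vanish with the step-size. In effect, we replace the infimum by the tangent at $x_\star$.

\subsection{Our contributions}
We replace the three lemmas and the three telescoping calculations of \cite{LA} by Lemma~\ref{lem:main}. Table~\ref{tab} shows what is left to do in each setting.

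\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Class & Free vector $v_t$ & Remaining step\\
\hline\hline
Relative scale & stochastic gradient & subgradient inequality\\
Smooth & gradient noise & tangent bound at the query point\\
Relatively smooth & stochastic gradient at $x_\star$ (late steps) & three-point identity for $f_\xi$\\
\hline
\end{tabular}
\caption{Three uses of Lemma~\ref{lem:main}.}\label{tab}
\end{table}

The largest saving is in the relatively smooth case. The proof in \cite{LA} uses an equality form of the proximal lemma, the dual form of the iteration, Bregman duality, two convexity splittings of $D^{H^*}$, and cocoercivity. We use none of these. Consequently the iterates and $x_\star$ may lie on the boundary of $\X$, and $H$ need not be strictly convex, be twice differentiable, or have a critical point.

In relative scale, the comparison of $H$ with $F$ along the trajectory disappears, together with the special treatment of the last iterate. In the smooth case we keep the classical acceleration step of \cite{Lan}, and the saving is that the lemma supplies the rest. No theorem below restricts the horizon $T$ or the regularization parameter $\mu$.

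\section{Preliminaries}
Given $x_1\in\X$ and vectors $g_t$, every algorithm below performs the update
\begin{equation}\label{eq:step}
x_{t+1}\in\arg\min_{x\in\X}\big\{\alpha_t\ip{g_t}{x}+\beta_tH(x)+\gamma_tD^H(x,x_t)\big\}.
\end{equation}
We assume that the iterates exist and that $H$ is differentiable at each of them, so that \eqref{eq:step} makes sense. The step-sizes are deterministic and satisfy
\begin{equation}\label{eq:cond}
\alpha_t,\gamma_t>0,\qquad\beta_t\ge0,\qquad\gamma_{t+1}\le\gamma_t+\beta_t .
\end{equation}
We set $A_0=0$ and
\[
A_t=\sum_{s=1}^t\alpha_s,\quad
\eta_t=\frac{\alpha_t}{\gamma_t},\quad
\theta_t=\frac{\alpha_t}{A_t},\quad
\Phi_t=\gamma_tD^H(x_\star,x_t),\quad
R_T=\Phi_1+\Omega\sum_{t=1}^T\beta_t .
\]

Step-sizes satisfying \eqref{eq:cond} are \emph{polynomial}, with degree $n>0$ and parameter $\mu>0$, if
\[
\alpha_t\asymp t^n,\qquad\beta_t\lesssim\mu t^n,\qquad\gamma_t\asymp\mu t^{n+1}.
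\]
One example is $\alpha_t=t^n$, $\beta_t=\mu\alpha_{t+1}$, $\gamma_t=\mu A_t$. Implied constants depend only on $n$ and on the constants in these three relations.\footnote{The proportionality constants in \cite{LA} also depend on $n$: if $\beta_t=b\mu t^n$ and $\gamma_t=c\mu t^{n+1}$, then \eqref{eq:cond} forces $b/c\ge2^{n+1}-1$. Its proofs take $\gamma_t\propto\mu t^{n+1}/n$, which requires $n>0$. The first inequality in each of our theorems has explicit constants and holds for every schedule satisfying \eqref{eq:cond}.} For polynomial step-sizes and any real $\tau>0$,
\begin{equation}\label{eq:poly}
\begin{gathered}
A_t\asymp t^{n+1},\qquad
\eta_t\asymp\frac1{\mu t},\qquad
\theta_t\asymp\frac1t,\qquad
\sum_{1\le t\le\tau}t^{n-1}\lesssim\tau^n,\\
\frac{R_T}{A_T}\lesssim\frac{\mu D^H(x_\star,x_1)}{T^{n+1}}+\mu\Omega .
\end{gathered}
\end{equation}

\subsection{A useful lemma}
The following statement involves neither randomness nor regularity of the objective.

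\begin{lemma}\label{lem:main}
Assume \eqref{eq:step} and \eqref{eq:cond}. For arbitrary vectors $v_t$, put
\[
P_t:=\ip{v_t}{x_t-x_\star}+\ip{g_t-v_t}{x_{t+1}-x_\star}
+\frac{D^H(x_{t+1},x_t)}{2\eta_t}-\eta_tV_{x_t,\eta_t}(v_t).
\]
Then
\begin{equation}\label{eq:one}
\alpha_tP_t\le\Phi_t-\Phi_{t+1}+\beta_t\big(H(x_\star)-H(x_{t+1})\big),
\end{equation}
and consequently $\sum_{t=1}^T\alpha_tP_t\le R_T$.
\end{lemma}

\begin{proof}
The function $\varphi$ minimized in \eqref{eq:step} is $(\beta_t+\gamma_t)H$ plus an affine function. First-order optimality at $x_{t+1}$ therefore gives
\[
\varphi(x_\star)-\varphi(x_{t+1})\ge(\beta_t+\gamma_t)D^H(x_\star,x_{t+1})\ge\Phi_{t+1}.
\]
Taking $u=x_{t+1}$ in \eqref{eq:V}, we also have
\begin{align*}
\alpha_tP_t&\le\alpha_t\ip{g_t}{x_{t+1}-x_\star}+\gamma_tD^H(x_{t+1},x_t)\\
&=\varphi(x_{t+1})-\varphi(x_\star)+\Phi_t+\beta_t\big(H(x_\star)-H(x_{t+1})\big).
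\end{align*}
This proves \eqref{eq:one}. Sum over $t$, using $H(x_{t+1})\ge H_{\min}$ and $\Phi_{T+1}\ge0$.
\end{proof}

When $H$ is $1$-strongly convex, the supremum in \eqref{eq:V} is at most $\sup_{r\ge0}\{2\eta\|v\|_*r-r^2/2\}$. Hence
\begin{equation}\label{eq:norm}
V_{x,\eta}(v)\le\|v\|_*^2 .
\end{equation}

\section{Composite Mirror Descent}
Each proof in this section is a lower bound on $P_t$. The samples $\xi_t$ are independent copies of $\xi$, and $\E_t$ denotes expectation given $\xi_1,\dots,\xi_{t-1}$. The horizon $T\ge1$ is arbitrary, and \eqref{eq:cond} is always in force. In the first two settings $\X$ and $F$ are bounded, so the lower bounds we use are integrable.

\subsection{Relative scale setting}
The first algorithm queries the oracle at the current iterate and returns a weighted average.

\begin{algorithm}[H]
\caption{Composite mirror descent \cite{LA}}\label{alg:plain}
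\begin{algorithmic}
\For{$t=1,\dots,T$}
\State Obtain $x_{t+1}$ from \eqref{eq:step} with $g_t=\nabla f_{\xi_t}(x_t)$
\EndFor
\State Return $\bar x_T=A_T^{-1}\sum_{t=1}^T\alpha_tx_t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:scale}
Let $H$ be $1$-strongly convex and assume \eqref{eq:scale}. Algorithm~\ref{alg:plain} satisfies
\begin{equation}\label{eq:scale-exact}
A_T\,\E[F(\bar x_T)-F_\star]\le2R_T+2\M\sum_{t=1}^T\alpha_t\eta_t\big(F_\star+\mathcal{L}\,\ind{2\M\eta_t>1}\big).
\end{equation}
With polynomial step-sizes,
\begin{equation}\label{eq:scale-rate}
\E[F(\bar x_T)]-F_\star\lesssim
\Big(\frac{\M}{\mu T}+\frac\mu\Gamma\Big)F_\star
+\mathcal{L}\Big(\frac{\M}{\mu T}\Big)^{n+1}
+\frac{\mu D^H(x_\star,x_1)}{T^{n+1}} .
\end{equation}
\end{theorem}

\begin{proof}
Take $v_t=g_t$ and let $\delta_t=F(x_t)-F_\star\in[0,\mathcal{L}]$. By \eqref{eq:norm}, $P_t\ge\ip{g_t}{x_t-x_\star}-\eta_t\|g_t\|_*^2$. Convexity and \eqref{eq:scale} then give
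\begin{equation}\label{eq:scale-step}
\E_tP_t\ge\delta_t-\M\eta_t(F_\star+\delta_t)
\ge\tfrac12\delta_t-\M\eta_t\big(F_\star+\mathcal{L}\,\ind{2\M\eta_t>1}\big).
\end{equation}
Lemma~\ref{lem:main} and Jensen's inequality yield \eqref{eq:scale-exact}. The rate follows from \eqref{eq:poly}, because $\Omega\le F_\star/\Gamma$, $\alpha_t\eta_t\asymp t^{n-1}/\mu$, and the indicator vanishes unless $t\lesssim\M/\mu$.
\end{proof}

The bound in \cite[Theorem 3.1]{LA} is \eqref{eq:scale-rate} plus a nonnegative term $\mu(H(\hat x_0)-H_{\min})/T$, with $\hat x_0\in\X$, and is stated for $2\M n/T\le\mu\le\Gamma/2$. It therefore follows.

\begin{remark}
The text preceding that theorem uses $\Gamma|H(x)-H(\hat x_0)|\le F(x)$ instead of the first condition in \eqref{eq:scale}. The lemma covers this variant too. Assume $\beta_t\le\Gamma\alpha_{t+1}/2$, which for our example schedule means $\mu\le\Gamma/2$. In \eqref{eq:one}, bound $H(x_\star)-H(x_{t+1})$ by $(2F_\star+\delta_{t+1})/\Gamma$ for $t<T$, and by $F_\star/\Gamma+H(\hat x_0)-H_{\min}$ for $t=T$. Then
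\[
\sum_{t=1}^T\alpha_t\big(P_t-\tfrac12\delta_t\big)\le R_T':=\Phi_1+\frac{2F_\star}{\Gamma}\sum_{t=1}^T\beta_t+\beta_T\big(H(\hat x_0)-H_{\min}\big).
\]
The first inequality in \eqref{eq:scale-step} gives $\E_tP_t-\frac12\delta_t\ge\frac14\delta_t-\M\eta_t(F_\star+\mathcal{L}\,\ind{4\M\eta_t>1})$. So \eqref{eq:scale-exact} holds with $R_T'$ for $R_T$ and with $4$ for each $2$. This adds precisely the term $\mu(H(\hat x_0)-H_{\min})/T$ to \eqref{eq:scale-rate}.
\end{remark}

\subsection{Accelerated composite mirror descent}
For smooth objectives, the oracle is queried at a point between the iterate and the running average.

\begin{algorithm}[H]
\caption{Accelerated composite mirror descent \cite{AGL,LA}}\label{alg:acc}
\begin{algorithmic}
\State $y_1=x_1$
\For{$t=1,\dots,T$}
\State $z_t=(1-\theta_t)y_t+\theta_tx_t$
\State Obtain $x_{t+1}$ from \eqref{eq:step} with $g_t=\nabla f_{\xi_t}(z_t)$
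\State $y_{t+1}=(1-\theta_t)y_t+\theta_tx_{t+1}$
\EndFor
\State Return $y_{T+1}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:smooth}
Let $H$ be $1$-strongly convex and assume \eqref{eq:smooth}. Algorithm~\ref{alg:acc} satisfies
\begin{equation}\label{eq:smooth-exact}
A_T\,\E[F(y_{T+1})-F_\star]\le R_T+\sum_{t=1}^T\alpha_t\Big(\sigma^2\eta_t+\tfrac12LD^2\theta_t\,\ind{2L\theta_t\eta_t>1}\Big).
\end{equation}
With polynomial step-sizes,
\begin{equation}\label{eq:smooth-rate}
\E[F(y_{T+1})]-F_\star\lesssim
\frac{\mu D^H(x_\star,x_1)}{T^{n+1}}+\mu D^2+\frac{\sigma^2}{\mu T}
+\frac{LD^2}{T}\Big(\frac{L}{\mu T^2}\Big)^{n/2}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\delta_t=F(y_t)-F_\star$ and $r_t=\|x_{t+1}-x_t\|\le D$, and let $\ell\le F$ be the affine tangent to $F$ at $z_t$. Since $\|y_{t+1}-z_t\|=\theta_tr_t$, smoothness gives
\[
F(y_{t+1})\le(1-\theta_t)\ell(y_t)+\theta_t\ell(x_{t+1})+\tfrac12L\theta_t^2r_t^2 .
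\]
Using $\ell(y_t)\le F(y_t)$ and $\ell(x_\star)\le F_\star$, and multiplying by $A_t$, we get
\[
A_t\delta_{t+1}-A_{t-1}\delta_t\le\alpha_t\Big[\ip{\nabla F(z_t)}{x_{t+1}-x_\star}+\tfrac12L\theta_tr_t^2\Big].
\]
Take $v_t=g_t-\nabla F(z_t)$. By strong convexity and \eqref{eq:norm}, the bracket is at most
\[
P_t-\ip{v_t}{x_t-x_\star}+\eta_t\|v_t\|_*^2+\Big(\frac{L\theta_t}2-\frac1{4\eta_t}\Big)r_t^2 .
\]
The second term has mean zero, the third has mean at most $\sigma^2\eta_t$, and the fourth is at most $\frac12LD^2\theta_t\ind{2L\theta_t\eta_t>1}$. Summing and applying Lemma~\ref{lem:main} gives \eqref{eq:smooth-exact}. The rate follows from \eqref{eq:poly}, because $\alpha_t\theta_t\asymp\mu\alpha_t\eta_t\asymp t^{n-1}$ and the indicator vanishes unless $t\lesssim\sqrt{L/\mu}$.
\end{proof}

This is \cite[Theorem 3.2]{LA} without the restriction $T\ge2\sqrt{L/\mu}$.

\subsection{Composite mirror descent under relative smoothness}
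We return to Algorithm~\ref{alg:plain}. The regularizer is now only assumed convex.

\begin{theorem}\label{thm:rel}
Assume \eqref{eq:rel} and $\Omega\le D^2$, and let $\Lambda=\max\{2L_\star,1/\eta_0\}$. Algorithm~\ref{alg:plain} satisfies
\begin{equation}\label{eq:rel-exact}
\sum_{t=1}^T\alpha_t\,\E[D^F(x_\star,x_t)]\le R_T+\sum_{t=1}^T\alpha_t\eta_t\big(\sigma^2+G^2\,\ind{\Lambda\eta_t\ge1}\big).
\end{equation}
With polynomial step-sizes,
\begin{equation}\label{eq:rel-rate}
\sum_{t=1}^T\frac{t^n\,\E[D^F(x_\star,x_t)]}{T^{n+1}}\lesssim
\frac{\mu D^H(x_\star,x_1)}{T^{n+1}}+\mu D^2+\frac{\sigma^2}{\mu T}
+\frac{G^2}{\mu T^{n+1}}\Big(\frac\Lambda\mu\Big)^n .
\end{equation}
\end{theorem}

\begin{proof}
If $\Lambda\eta_t\ge1$, take $v_t=g_t$. Since $F(x_t)\ge F_\star$,
\[
\E_tP_t\ge\ip{\nabla F(x_t)}{x_t-x_\star}-\eta_tG^2\ge D^F(x_\star,x_t)-\eta_tG^2 .
\]
If $\Lambda\eta_t<1$, write $f=f_{\xi_t}$ and take $v_t=\nabla f(x_\star)$. Expanding the three divergences shows that
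\[
\ip{g_t-v_t}{x_{t+1}-x_\star}=D^f(x_\star,x_t)+D^f(x_{t+1},x_\star)-D^f(x_{t+1},x_t).
\]
The second divergence is nonnegative. The third is at most $D^H(x_{t+1},x_t)/(2\eta_t)$, so it is cancelled by the corresponding term of $P_t$. Also $\E_t\ip{v_t}{x_t-x_\star}=\ip{\nabla F(x_\star)}{x_t-x_\star}\ge0$ by optimality of $x_\star$. Hence
\[
\E_tP_t\ge D^F(x_\star,x_t)-\eta_t\sigma^2 .
\]
In both cases \eqref{eq:one} gives
\[
\alpha_tD^F(x_\star,x_t)+\E_t\Phi_{t+1}\le\Phi_t+\beta_t\Omega+\alpha_t\eta_t\big(\sigma^2+G^2\,\ind{\Lambda\eta_t\ge1}\big).
\]
All terms are nonnegative, hence integrable by induction. Taking expectations and summing proves \eqref{eq:rel-exact}. The rate follows from \eqref{eq:poly}, because the indicator vanishes unless $t\lesssim\Lambda/\mu$.
\end{proof}

\begin{remark}\label{rem:false}
Theorem~\ref{thm:rel} differs in two places from the printed statement of \cite[Theorem 3.3]{LA}.

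First, that statement imposes the bound $G^2$ on $\nabla f_\xi(x_\star)$, while its proof applies the bound to $\nabla f_\xi(x_t)$. As printed, the statement is false. Take $\X=\mathbb{R}$, $H(x)=f_\xi(x)=x^2/2$, $x_1=1$ and $\mu=T^{-1/2}$ with $T>1$. Since $\nabla f_\xi(x_\star)=0$, the printed hypotheses hold with $L_\star=\eta_0=\sigma=G=D=1$, and the claimed bound is $O(T^{-1/2})$. However,
\[
x_{t+1}=\frac{\gamma_t-\alpha_t}{\gamma_t+\beta_t}\,x_t .
\]
There is a constant $c\in(0,1]$ such that $\alpha_t\ge3\gamma_t+2\beta_t$ for all $t\le m:=\lfloor c\sqrt T\rfloor$. For these $t$ we have $|x_{t+1}|\ge2|x_t|$. For large $T$, the left side of \eqref{eq:rel-rate} is therefore at least $4^{m-1}/(2T^{n+1})$, which tends to infinity. This is the known blow-up of untuned gradient descent \cite{VDB,YLFH}.

Second, \cite{LA} assumes the variance bound for $\eta<\eta_0$ but applies it for $\eta\le1/(2\eta_0)$. With the latter threshold our constant is $\Lambda=2\max\{L_\star,\eta_0\}$, and \eqref{eq:rel-rate} is the printed rate.
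\end{remark}

Substituting one fixed pair $(n,\mu)$ in the three theorems gives a schedule that serves all settings.

\begin{corollary}
For $(n,\mu)=(2,T^{-1/2})$ and any $T\ge1$, the right sides of \eqref{eq:scale-rate}, \eqref{eq:smooth-rate} and \eqref{eq:rel-rate} equal $D^H(x_\star,x_1)/T^{7/2}$ plus, respectively,
\[
\Big(\M+\frac1\Gamma\Big)\frac{F_\star}{\sqrt T}+\frac{\mathcal{L}\M^3}{T^{3/2}},\qquad
\frac{D^2+\sigma^2}{\sqrt T}+\frac{L^2D^2}{T^{5/2}},\qquad
\frac{D^2+\sigma^2}{\sqrt T}+\frac{G^2\Lambda^2}{T^{3/2}} .
\]
\end{corollary}

\section{Grid search}
If $F$ can be evaluated, $\mu$ can be tuned on a geometric grid, as proposed in \cite[Section 4]{LA}. Our bounds hold for every $\mu$, so there is no admissible range to check. We record the smooth case. Run Algorithm~\ref{alg:acc} for $N$ iterations with polynomial step-sizes for each $\mu=2^k$, $k=-K,\dots,K$. Let $x_{\mathrm{out}}$ be the output with the least value of $F$.

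\begin{corollary}
Under the assumptions of Theorem~\ref{thm:smooth}, suppose that
\[
\mu_0:=\max\Big\{\frac{\sigma}{D\sqrt N},\ \frac{L}{N^{2(n+1)/(n+2)}}\Big\}\in[2^{-K},2^K].
\]
Then
\[
\E[F(x_{\mathrm{out}})]-F_\star\lesssim
\frac{\sigma D}{\sqrt N}+\frac{LD^2}{N^{2(n+1)/(n+2)}}+\frac{\mu_0D^H(x_\star,x_1)}{N^{n+1}} .
\]
\end{corollary}

\begin{proof}
Some grid point $\mu$ lies in $[\mu_0,2\mu_0]$. Apply \eqref{eq:smooth-rate} to that run, with $N$ in place of $T$. Since $\mu\ge\mu_0$, each of the last two terms is at most $\mu D^2$. The point $x_{\mathrm{out}}$ is at least as good as the output of that run.
\end{proof}

With a total budget $T=(2K+1)N$ and $K\asymp\log T$, this gives the rate of \cite[Theorem 4.1]{LA} whenever the grid covers $\mu_0$.

\end{document}
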